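# Optimal Rates of Convergence for Arbitrary Constant-Coefficient Differential Operators in Regression on a Cube

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a regression function on $[0,1]^d$. Suppose that finitely many differential operators send $f$ to functions with bounded $L_2$ norms, and that finitely many others annihilate it. Let $T$ be one more operator. All the operators are linear with constant real coefficients, and are otherwise arbitrary. Under the usual conditions on the design and the errors, and provided that the class is bounded in some Hölder norm, we determine the optimal rate of convergence for estimating $T(f)$ in $L_2$. It is given by an integral over $\mathbb C^d$ of the squared remainder in a polynomial division problem. If $T(f)$ is not always zero and can be estimated uniformly consistently, the rate is $(n^{-1}\log^\nu n)^{1/(2+\kappa)}$, with $\kappa\ge0$ rational and $\nu\ge0$ an integer. Moreover, a single estimator $\hat f_n$ makes $T(\hat f_n)$ optimal for all such $T$ at once.

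KEYWORDS: Regression, differential operator, optimal rate of convergence, polynomial division, plug-in estimator.

## 1. INTRODUCTION.

Let $f(x)=E(Y|X=x)$, where $X$ takes values in $\mathcal D=[0,1]^d$. Suppose that $f$ lies in a known class $\mathcal F$, and that $T(f)$ is to be estimated in $L_2$ from $n$ independent observations, $T$ being a differential operator. Stone (1982) found the optimal rate for $p$-smooth functions. Koo (1992) treated the tensor Sobolev class, in which the pure derivatives $\partial^{p_k}f/\partial x_k^{p_k}$ are bounded in $L_2$. For the partial derivative of order $m=(m_1,\dots,m_d)$ the rate there is $n^{-\gamma}$, with

$$\gamma=\frac{1-\sum m_k/p_k}{2+\sum 1/p_k},\tag{1.1}$$

and one spline estimator serves for all $m$. Other classes have required separate arguments. Examples are additive functions (Stone, 1985) and functions with bounded mixed derivatives, for which a logarithm enters the rate (Lin, 2000).

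In their $L_2$ versions, all these classes are described by operators with constant coefficients. Some operators must be bounded on $f$. Others, such as $\partial^2/\partial x_1\partial x_2$ in an additive model, must annihilate it. Our purpose is to solve the problem for every such description and every $T$ with constant coefficients. No ellipticity or nondegeneracy is assumed. The one restriction on the class, used only for achievability, is that it be bounded in a Hölder norm of some positive exponent. We give a formula for the optimal rate, show that it always has the form of a power times a logarithmic factor, and show that one estimator of $f$ still serves for all $T$.

The closest earlier results that we know concern $f$ itself and a single operator. Combettes and Dũng (2014) found the widths of periodic classes defined by a nondegenerate operator. Doumèche, Bach, Biau and Boyer (2024) combined a Sobolev bound with a bound on one operator, and bounded the risk by the eigenvalues of an associated kernel. Doumèche (2026) obtained minimax rates in that setting for common classes of equations, including elliptic ones.

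The general problem cannot be reduced to a comparison of symbols. Fourier series can give the wrong exponent (Remark 1), and the values of the symbols at all complex frequencies can miss the difficulty entirely (Remark 2). We instead divide $T$ by the given polynomials on complex polydiscs, whose sizes reflect the faces and corners of the cube. Local division with bounds is the idea behind the fundamental principle of Ehrenpreis (1970) and Palamodov (1970). That theory tolerates the loss of finitely many derivatives, whereas we can afford only a constant factor. Inequalities without loss are classical for compactly supported functions (Hörmander, 1955) and for coercive systems (Smith, 1970). To make the division uniform we use a perturbation argument in the manner of Douady (1966). The lower bound is a variant of the method of Assouad (1983).

Section 2 states the results and gives examples. Section 3 contains the proofs, except for one algebraic lemma and the computations for the examples, which are in the Appendix.

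## 2. OPTIMAL RATES OF CONVERGENCE.

We use the terminology of Stone (1982). A positive sequence $\{b_n\}$ is a *lower rate* for $T(f)$ if

$$\lim_{\epsilon\to0}\liminf_n\inf_{\hat T_n}\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_2\ge\epsilon b_n\big)=1.$$

Estimators $\hat T_n$ *achieve* it if

$$\lim_{M\to\infty}\limsup_n\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_2\ge Mb_n\big)=0.$$

When both hold, the rate is *optimal* and the estimators are *asymptotically optimal*. The sign $\sim$ means that a ratio stays between two positive constants.

For a polynomial $F$ in $d$ variables, $F(f)$ denotes $F(\partial/\partial x_1,\dots,\partial/\partial x_d)f$, taken as a distribution in the interior of $\mathcal D$.

**The class.** *Fix real polynomials $Q_0=1,Q_1,\dots,Q_q$ and $R_1,\dots,R_s$, where $s=0$ is allowed. Let $\mathcal H$ be the Hilbert space of real functions $f$ on $\mathcal D$ such that*

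$$R_1(f)=\dots=R_s(f)=0,\qquad \|f\|_{\mathcal H}^2=\sum_{j=0}^q\|Q_j(f)\|_2^2<\infty .$$

*Let $\mathcal F$ be its unit ball.*

No boundary conditions are imposed. A real polynomial $T$ is *admissible* if $T(f)\in L_2$ for all $f\in\mathcal H$, and *trivial* if $T(f)=0$ for all $f\in\mathcal H$.

Given $X=x$, let $Y$ have a distribution $P_{f(x)}$ with mean $f(x)$, which may also depend on $x$. Write $K$ for the Kullback–Leibler information. The first three conditions below are those of Koo (1992).

**(i)** *$K(P_{f_1(x)},P_{f_2(x)})\le C|f_1(x)-f_2(x)|^2$ for $f_1,f_2\in\mathcal F$.*

**(ii)** *$X$ has a density on $\mathcal D$ that lies between two positive constants.*

**(iii)** *$\mathrm{Var}(Y|X=x)$ is bounded uniformly in $x$ and $f$.*

**(iv)** *$\mathcal F$ is bounded in the Hölder space $C^\beta(\mathcal D)$ for some $\beta\in(0,1)$.*

By the usual embedding theorems, (iv) holds if the $Q_j$ include $z_1^{p_1},\dots,z_d^{p_d}$ with $\sum1/p_k<2$. It also holds if they include all square-free monomials.

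We now define the rate. For $z\in\mathbb C^d$ put $\rho_k=\rho_k(z)=1+|\mathrm{Re}\,z_k|$. For $0<\delta\le1/2$ put

$$\Delta(z,\delta)=\{w\in\mathbb C^d:|w_k-z_k|\le\delta\rho_k,\ 1\le k\le d\}.$$

Let $\mu$ be the measure on $\mathbb C^d$ with Lebesgue density $\prod_k\rho_k^{-2}$, and let $I$ be the ideal of complex polynomials generated by the $R_l$. Define

$$v_\delta(z,b)=\inf\ \sup_{\Delta(z,\delta)}\Big|T-R-\sum_{j=0}^qa_jQ_j\Big|.\tag{2.1}$$

The infimum is over $R\in I$ and over complex polynomials $a_j$ with $|a_j|<b$ on $\Delta(z,\delta)$. Thus $v_\delta$ is the smallest remainder when the quotients must stay below $b$. It is upper semicontinuous in $z$ and nonincreasing in $b$. Set

$$W_\delta(b)=\int_{\mathbb C^d}v_\delta(z,b)^2\,\mu(dz),$$

omit the subscript when $\delta=1/2$, and let

$$b_n=b_n(T)=\inf\{b>0:W(b)\le nb^2\}.\tag{2.2}$$

Our first result identifies $W(b)/n$ as the variance that must be paid for bias $b$. For admissible $T$, let $H(b)$ be the infimum of the squared Hilbert–Schmidt norm $\|A\|_{HS}^2$ over linear operators $A$ on $L_2(\mathcal D)$ such that

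$$\|Af-T(f)\|_2\le b\|f\|_{\mathcal H}\qquad\text{for all }f\in\mathcal H .$$

The value $+\infty$ is allowed.

**Proposition 1.** *$T$ is admissible if and only if $W(b)<\infty$ for some $b$. In that case, for all $b>0$,*

$$H(Cb)\le CW(b),\qquad W(Cb)\le CH(b).$$

*The constant $C$ depends only on $d$ and on the number and degrees of the polynomials.*

In particular, $0<b_n<\infty$ when $T$ is admissible and nontrivial.

**Theorem 1.** *Suppose that (i) and (ii) hold and that $T$ is admissible and nontrivial. Then $\{b_n\}$ is a lower rate for $T(f)$.*

To reach this rate we filter an undersmoothed least squares fit. Under (iv) the embedding of $\mathcal H$ in $L_2$ is compact, so $\mathcal H$ has an orthogonal basis $\{\phi_l\}$ that is orthonormal in $L_2$. Let $\mathcal T_n$ be the span of those $\phi_l$ with $\|\phi_l\|_{\mathcal H}^2\le n$, and let $\tilde f_n$ be a least squares estimator of $f$ in $\mathcal T_n$. Since $W(2b_n)\le4nb_n^2$, Proposition 1 provides operators $A_n$ with

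$$\|A_nf-T(f)\|_2\le Cb_n\|f\|_{\mathcal H},\qquad\|A_n\|_{HS}^2\le Cnb_n^2 .\tag{2.3}$$

The design density need not be known.

**Theorem 2.** *Suppose that (ii)–(iv) hold and that $T$ is admissible and nontrivial. Then $A_n\tilde f_n$ achieves $\{b_n\}$. If (i) also holds, $\{b_n\}$ is the optimal rate.*

**Theorem 3.** *Let $T$ be admissible and nontrivial. If $W(b)=\infty$ for some $b>0$, then $b_n\sim1$. Otherwise there are a rational number $\kappa\ge0$ and an integer $\nu\ge0$ such that $W(b)\sim b^{-\kappa}\log^\nu(1/b)$ as $b\to0$, and*

$$b_n\sim\Big(\frac{\log^\nu n}{n}\Big)^{1/(2+\kappa)}.$$

**Theorem 4.** *Suppose that (i)–(iv) hold. There are estimators $\hat f_n$ with values in $\mathcal F$, not depending on $T$, such that $T(\hat f_n)$ is asymptotically optimal for every admissible nontrivial $T$.*

When the class is defined by an arbitrary finite set of partial derivatives, the exponents come from linear programming.

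**Corollary.** *Let $s=0$ and $T=z^m$. Let the $Q_j$ be the monomials $z^\alpha$, $\alpha\in\mathcal A$, where $0\in\mathcal A$. For $B\subset\{1,\dots,d\}$ put*

$$\mathcal A_B=\{\alpha\in\mathcal A:\alpha_k\le m_k\text{ for all }k\notin B\},$$

$$\Pi_B=\Big\{t\in[0,\infty)^B:\sum_{k\in B}(\alpha_k-m_k)t_k\le1\text{ for all }\alpha\in\mathcal A_B\Big\}.$$

*If some $\Pi_B$ is unbounded, then $W(b)=\infty$ for small $b$. Otherwise $T$ is admissible, $\kappa$ is the maximum of $\sum_{k\in B}(2m_k+1)t_k$ over all $B$ and $t\in\Pi_B$, and $\nu$ is the largest dimension of a face of any $\Pi_B$ on which this sum is identically $\kappa$.*

**Remark 1.** For the tensor Sobolev class with $\sum m_k/p_k<1$, the Corollary returns (1.1).

Next take $\nu+1$ pairs of variables. Let $\mathcal A$ consist of the indices of order at most $p$ in each pair, and let $m=(l,0)$ in each pair, with $p\ge2$ and $0\le l<p$. Then (iv) holds, $\kappa=(2l+2)/(p-l)$, and the logarithmic exponent is $\nu$. So every pair $(\kappa,\nu)$ in Theorem 3 with $\kappa>0$ occurs.

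The proper subsets $B$ matter. For $\mathcal A=\{(0,0),(2,0),(0,4),(4,2)\}$ and $m=(1,1)$, the optimal rate is $n^{-1/5}$, and it comes from $B=\{1\}$. A Fourier series calculation sees only $B=\{1,2\}$ and gives $n^{-5/19}$.

**Remark 2.** Let $d=2$, $Q_k=z_k^p$ for $k=1,2$ with $p\ge2$, $R_1=(z_1-z_2)^2$ and $T=z_1-z_2$. This is the varying coefficient model

$$f(x)=g_0(x_1+x_2)+x_1g_1(x_1+x_2),\qquad T(f)=g_1(x_1+x_2).$$

Here $T$ annihilates every complex exponential that satisfies the equation. Nevertheless $W(b)\sim b^{-2/(p-1)}$, and the optimal rate is $n^{-(p-1)/(2p)}$.

**Remark 3.** Condition (iv) excludes the tensor Sobolev classes with $\sum1/p_k\ge2$, which Koo (1992) allows. In our generality it cannot simply be dropped. Take $d\ge4$, $T=1$, $Q_k=z_k$ and $R_k=z_k-z_1$ for $1\le k\le d$. Then $b_n=O(n^{-1/3})$. But $\mathcal F$ contains a multiple of $(n^{-1/d}-\sum x_k)_+$ whose $L_2$ norm has order $n^{-1/d}$, and the design misses its support with probability bounded away from zero.

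In the Gaussian white noise model, (iv) is unnecessary. There $A_n$ is applied directly to the observation, and the proofs are otherwise unchanged.

## 3. PROOF

The letter $C$ denotes a constant that may change from line to line. Through the proof of Proposition 1, constants depend only on $d$, on the number and degrees of the polynomials, and on the parameters $\delta,\epsilon,\eta$ where these appear. Congruences are modulo $I$. We rely on three published results.

**Hermann's Theorem** [Hermann (1926)]. *The module of polynomial relations among finitely many polynomials has generators whose degrees are bounded in terms of $d$ and of the number and degrees of those polynomials.*

**Cartan's Theorem** [Gunning and Rossi (1965), Section II.D]. *Let $G$ be a matrix of functions holomorphic near $0\in\mathbb C^d$. There are arbitrarily small closed polydiscs $U$ centered at $0$, each with a constant $C$, that have the following property. If a vector $h$ is holomorphic near $U$ and its germ at $0$ lies in the module generated by the columns of $G$, then $h=Gg$ with $g$ holomorphic near $U$ and $\sup_U|g|\le C\sup_U|h|$.*

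**Theorem of Comte, Lion and Rolin** [Comte, Lion and Rolin (2000)]. *The volume of the fibers of a globally subanalytic family, where it is finite, is a polynomial in globally subanalytic functions of the parameter and in logarithms of such functions.*

Semialgebraic families are globally subanalytic. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0+$.

We begin with a simple observation. Let $\|\cdot\|$ be the supremum norm on $\Delta(z,\delta)$. For polynomials $a,a_j,e$,

$$T\equiv a+\sum a_jQ_j+eT,\quad\|e\|\le\tfrac12,\quad\|a_j\|<\tfrac b2\quad\Longrightarrow\quad v_\delta(z,b)\le2\|a\|.\tag{3.1}$$

To see this, multiply the congruence by $1+e+\dots+e^N$ and let $N\to\infty$.

**Definition.** Let $z=\psi(\zeta)$ be an invertible affine substitution, and let $\lambda,b>0$. The module $S(\psi,\lambda,b)$ consists of the vectors $(u,a,a_0,\dots,a_q)$ of polynomials in $\zeta$ for which

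$$u\,(T\circ\psi)-\lambda a-b\sum a_j\,(Q_j\circ\psi)$$

lies in the ideal generated by the $R_l\circ\psi$.

By Hermann's Theorem these modules have generators of uniformly bounded degree.

For a sequence $S_N$ of such modules, let $S_{N,r}$ be the space of members of degree at most $r$. A diagonal argument gives a subsequence along which, for every $r$, the space $S_{N,r}$ has eventually constant dimension and converges to a space $S_{\infty,r}$. We call such a sequence *convergent*. Both $S_{\infty,r}$ and $\zeta_kS_{\infty,r}$ lie in $S_{\infty,r+1}$, so $S_\infty=\bigcup_rS_{\infty,r}$ is a module.

**Lemma 3.1.** *For each $\eta>0$ there is an $L$ with the following property. Suppose that a vector in $S(\psi,\lambda,b)$ has entries bounded by 1 on $\{\max_k|\zeta_k|\le\eta\}$. Then this module contains a vector with the same value at $0$ whose entries have degree at most $L$ and coefficients of modulus at most $L$.*

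The proof is in the Appendix.

**Definition.** A *cell* is a triple $c=(h,\sigma,\xi)$ with

$$h_k\in\{2^{-2},2^{-3},\dots\},\qquad\sigma_k=\pm1,\qquad\xi_k\in h_k^{-1}\mathbb Z .$$

Put $t_k=x_k/h_k$ if $\sigma_k=1$, and $t_k=(1-x_k)/h_k$ if $\sigma_k=-1$. A *profile* for $c$ is a smooth function $\theta(t)$ with compact support in $\prod_k(1/2,\,3/(4h_k))$. It defines a test function in the open cube,

$$[\theta]_c(x)=\Big(\prod_kh_k^{-1/2}\Big)\theta(t)\,e^{-\mathrm i\xi\cdot x}.$$

Write $\langle g_1,g_2\rangle=\int g_1g_2$, and let $\psi_c(\zeta)_k=\mathrm i\xi_k+\sigma_k\zeta_k/h_k$. For every polynomial $F$, the definition of the distributional derivative gives

$$\langle F(f),[\theta]_c\rangle=\langle f,[(F\circ\psi_c)(-\partial)\theta]_c\rangle.\tag{3.2}$$

Fix a smooth $\chi_1\ge0$ with compact support in $(1/2,3)$ that equals 1 on $[1,2]$, and put $\chi(t)=\prod\chi_1(t_k)$. This is a profile for every cell. The boxes $\{1\le t_k\le2\}$ cover the open cube. Hence Parseval's formula for Fourier series gives

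$$\sum_c|\langle g,[\chi]_c\rangle|^2\ge\|g\|_2^2,\qquad g\in L_2 .\tag{3.3}$$

Profiles will be measured by the norm

$$\|\theta\|_*^2=\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha\theta|^2\prod_kt_k^{1/2}\,dt .$$

**Lemma 3.2.** *If each cell $c$ is given a profile $\theta^c$ with $\|\theta^c\|_*\le1$, then $\sum_c|\langle g,[\theta^c]_c\rangle|^2\le C\|g\|_2^2$ for $g\in L_2$.*

**Proof.** Take a smooth partition of unity $\{\pi_e\}$ on $(1/2,\infty)^d$, indexed by $e\in\{0,1,\dots\}^d$, with uniformly bounded derivatives and with $\pi_e$ supported in $\prod[2^{e_k-2},2^{e_k}]$. For $\alpha\in\{0,1\}^d$, the $L_2$ norm of $\partial^\alpha(\pi_e\theta^c)$ is at most $C2^{-|e|/4}$.

Fix $e,h,\sigma$. Let $G$ be the restriction of $g$ to the corresponding box, written in the variable $t$ and scaled so as to preserve its $L_2$ norm. By Plancherel's formula and the Cauchy–Schwarz inequality,

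$$|\langle g,[\pi_e\theta^c]_c\rangle|^2\le C2^{-|e|/2}\int|\hat G(y)|^2\prod_k\{1+(y_k-\sigma_kh_k\xi_k)^2\}^{-1}dy .$$

The sum over $\xi$ is at most $C2^{-|e|/2}\|G\|_2^2$. For fixed $e$, the boxes belonging to different $(h,\sigma)$ have bounded overlap. So the sum over all cells is at most $C2^{-|e|/2}\|g\|_2^2$. Now sum over $e$ by Minkowski's inequality. ∎

The next lemma turns a large remainder into a function that is hard to detect.

**Lemma 3.3.** *Let $b>0$. There are numbers $\omega_c\ge0$ with $\sum\omega_c^2\ge W(b)$ such that, whenever $\omega_c>0$, some smooth $\varphi_c\in\mathcal H$ satisfies*

$$\|\varphi_c\|_2\le C/\omega_c,\qquad\|\varphi_c\|_{\mathcal H}\le C/b,\qquad|\langle T(\varphi_c),[\chi]_c\rangle|=1 .$$

**Proof.** Fix $z$ with $v=v(z,b)>0$, and let $\|\cdot\|$ be the supremum norm on $\Delta=\Delta(z,1/2)$. Define a seminorm on polynomials by

$$\mathsf p(F)=\inf\Big\{\frac{\|a\|}v+\sum\frac{\|a_j\|}b+\|e\|\ :\ F\equiv a+\sum a_jQ_j+eT\Big\}.$$

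By (3.1), $\mathsf p(T)\ge1/2$. The Hahn–Banach theorem gives a linear functional $\ell$ with $\ell(T)=1$ and $|\ell|\le2\mathsf p$. Thus, for every polynomial $a$,

$$|\ell(a)|\le\frac{2\|a\|}v,\quad|\ell(aQ_j)|\le\frac{2\|a\|}b,\quad|\ell(aT)|\le2\|a\|,\quad\ell(aR_l)=0 .\tag{3.4}$$

The first bound shows that $\ell$ is integration against a complex measure on $\Delta$. By uniform approximation, (3.4) holds for all entire $a$.

Let $\sigma_k=-1$ and $x^0_k=1$ if $\mathrm{Re}\,z_k>0$. Otherwise let $\sigma_k=1$ and $x_k^0=0$. Put

$$\varphi(x)=\Big(\prod\rho_k^{1/2}\Big)\,\ell\big(w\mapsto e^{w\cdot(x-x^0)}\big).$$

For $w\in\Delta$ and $x\in\mathcal D$,

$$|e^{w\cdot(x-x^0)}|\le e^d\prod_k e^{-\rho_k|x_k-x^0_k|/2}.$$

Differentiating under $\ell$ and using (3.4), we obtain $R_l(\varphi)=0$, $\|\varphi\|_2\le C/v$ and $\|Q_j(\varphi)\|_2\le C/b$.

Choose dyadic $h_k$ with $1/8<h_k\rho_k\le1/4$, and let $\xi_k^0$ be a point of $h_k^{-1}\mathbb Z$ nearest to $\mathrm{Im}\,z_k$. Then $h_k|w_k-\mathrm i\xi^0_k|\le1$ on $\Delta$. Therefore

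$$T(\varphi)(x)=\Big(\prod\rho_k^{1/2}\Big)e^{\mathrm i\xi^0\cdot(x-x^0)}\Psi(t),$$

where $\Psi$ is entire, $\Psi(0)=1$, and $|\Psi(t)|\le2\exp\sum|t_k|$ on $\mathbb C^d$.

Such functions $\Psi$ form a compact family. For each of them, $\Psi\chi$ has a nonzero Fourier coefficient on $[0,2\pi]^d$. By compactness, some coefficient with index of size at most $C$ has modulus at least $1/C$. Hence there is a cell $c(z)=(h,\sigma,\xi)$ such that

$$|\xi_k-\mathrm{Im}\,z_k|\le C/h_k,\qquad|\langle T(\varphi),[\chi]_{c(z)}\rangle|\ge1/C .$$

Since the operators are real, a bounded multiple of $\mathrm{Re}\,\varphi$ or $\mathrm{Im}\,\varphi$ has the three required properties, with $v$ in place of $\omega_c$.

The points $z$ assigned to one cell lie in a bounded set of $\mu$-measure at most $C$. For each cell that is used, select one of these points at which $v(z,b)$ is at least half its supremum over them. Let $\omega_c$ be a large constant times this value, and put $\omega_c=0$ for the other cells. ∎

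Conversely, small remainders yield test functions for which $T$ can be replaced by a bounded operation.

**Lemma 3.4.** *Given $\epsilon>0$ and $\delta\in(0,1/2]$, there is an $L$ with the following property. Let $c$ be a cell and $\lambda,b>0$. Suppose that $v_\delta(\psi_c(\zeta),b)<\lambda$ on*

$$Z_c=\{\zeta:\ |\zeta_k|\le L,\ \ h_k+|\mathrm{Re}\,\zeta_k|\ge1/L\ \text{ for all }k\}.$$

*Then there are $(u,a,a_0,\dots,a_q)\in S(\psi_c,\lambda,b)$ and a profile $\theta$ for $c$ such that*

$$\|u(-\partial)\theta-\chi\|_*\le\epsilon,\qquad\|a(-\partial)\theta\|_*\le L,\qquad\|a_j(-\partial)\theta\|_*\le L .$$

**Proof.** Suppose that there is a counterexample for each $L=N$, with module $S_N$. Pass to a subsequence along which $S_N$ is convergent, $h_k\to0$ for $k$ in a set $B$, and $h_k$ is constant for $k\notin B$. The first entries of the members of $S_\infty$ form an ideal $J$. Let $V$ be its zero set.

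*Location of $V$.* Let $\mathrm{Re}\,\zeta_k^0\ne0$ for all $k\in B$. Then $\zeta^0\in Z_c$ for large $N$. In the variable $\zeta$, the polydisc $\Delta(\psi_c(\zeta^0),\delta)$ has radii $\delta(h_k+|\mathrm{Re}\,\zeta_k^0|)$, and these stay away from zero. By hypothesis, $S_N$ contains a vector with $u=1$ whose entries are bounded by 1 on this polydisc.

Lemma 3.1, applied after translation by $\zeta^0$, gives vectors in $S_N$ of bounded degree, with bounded coefficients and with $u(\zeta^0)=1$. A limit point of them lies in $S_\infty$. Hence $\zeta^0\notin V$. We have shown that $\prod_{k\in B}\mathrm{Re}\,\zeta_k=0$ on $V$.

The regular points of an irreducible component of $V$ form a connected complex manifold, dense in that component. By real analyticity, one factor $\mathrm{Re}\,\zeta_k$ with $k\in B$ vanishes identically there. So $\zeta_k$ is a purely imaginary constant on the component. By the Nullstellensatz, $J$ contains a product

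$$u(\zeta)=\prod_{k\in B}u_k(\zeta_k)$$

of nonzero polynomials whose roots, if any, are purely imaginary.

*Choice of $\theta$.* Give $C_c^\infty(1/2,\infty)$ the topology of the seminorms $(\int|g^{(r)}|^2t^{1/2}dt)^{1/2}$, $r\ge0$. For real $y$, the range of $d/dt-\mathrm iy$ on this space is the kernel of the functional $g\mapsto\int ge^{-\mathrm iyt}dt$. This functional takes a fixed nonzero value on

$$M^{-1}\chi_1(t/M)e^{\mathrm iyt},\qquad M\ge1,$$

and every seminorm of this function is $O(M^{-1/4})$. So the range is dense.

A composition of continuous maps with dense range has dense range. Hence $u_k(-d/dt)\theta_k$ can be made arbitrarily close to $\chi_1$. Taking $\theta_k=\chi_1$ for $k\notin B$, we find $\theta=\prod\theta_k(t_k)$ with $\|u(-\partial)\theta-\chi\|_*<\epsilon$.

Since $h_k\to0$ for $k\in B$, this fixed $\theta$ is a profile for all large $N$. The vector of $S_\infty$ with first entry $u$ is a limit of vectors of $S_N$ of bounded degree. For large $N$ these satisfy all three inequalities, a contradiction. ∎

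**Proof of Proposition 1.** We first show, for admissible $T$ and every $\delta\in(0,1/2]$, that

$$H(Cb)\le CW_\delta(b).\tag{3.5}$$

Assume that $W_\delta(b)<\infty$. Use Lemma 3.4 with $\delta/4$, and with $\epsilon$ so small that $C\epsilon^2\le1/4$ for the constant of Lemma 3.2. Let $\lambda_c^0$ be the supremum of $v_{\delta/4}(\cdot,b)$ over $\psi_c(Z_c)$.

If $z'\in\Delta(z,\delta/4)$, then $\Delta(z,\delta/4)\subset\Delta(z',\delta)$. Consequently

$$v_{\delta/4}(z,b)^2\le C\int_{\Delta(z,\delta/4)}v_\delta(z',b)^2\,\mu(dz').$$

If moreover $z\in\psi_c(Z_c)$, then $h_k\rho_k(z')\sim1$ and $|\xi_k-\mathrm{Im}\,z_k'|\le C/h_k$. For a given $z'$ this allows only boundedly many cells. Hence $\sum(\lambda_c^0)^2\le CW_\delta(b)$. Choose $\lambda_c>\lambda_c^0$ so that this sum grows by an arbitrarily small amount.

Take the vectors and profiles supplied by Lemma 3.4, and define maps from complex $L_2$ to $\ell_2$ by

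$$(Ug)_c=\langle g,[u^c(-\partial)\theta^c]_c\rangle,\qquad(A'g)_c=\lambda_c\langle g,[a^c(-\partial)\theta^c]_c\rangle .$$

By (3.3) and Lemma 3.2, $U$ is bounded and $\|Ug\|\ge\|g\|_2/2$. So it has a left inverse $U^+$ of norm at most 2. Also $\|A'\|_{HS}^2\le C\sum\lambda_c^2$.

For $f\in\mathcal H$, formula (3.2) and the definition of the module give

$$(U\,T(f))_c=(A'f)_c+b\sum_j\langle Q_j(f),[a_j^c(-\partial)\theta^c]_c\rangle .$$

By Lemma 3.2,

$$\|U\,T(f)-A'f\|\le Cb\|f\|_{\mathcal H}.\tag{3.6}$$

The operator $Af=\mathrm{Re}\,(U^+A'f)$ proves (3.5).

Now suppose only that $W(b)<\infty$. The construction is still available, and (3.6) gives $\|T(f)\|_2\le C'\|f\|_{\mathcal H}$ for those $f\in\mathcal H$ with $T(f)\in L_2$. Here $C'$ may depend on $b$ and $W(b)$. Every test function is supported within distance $3/4$ of its corner in each coordinate. The same profiles therefore prove this inequality, with the same constant, on each cube $[\eta,1-\eta]^d$ with $\eta\le1/8$. Apply it there to a mollification of an arbitrary $f\in\mathcal H$. Mollification preserves the equations and does not increase the norms. Letting $\eta\to0$ shows that $T$ is admissible.

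For the second inequality, let $A$ be as in the definition of $H(b)$. Apply Lemma 3.3 with $C_1b$ in place of $b$. If $C_1$ is large, then

$$|\langle A\varphi_c,[\chi]_c\rangle|\ge1-C/C_1\ge1/2 .$$

So $\omega_c\le C\|A^*[\chi]_c\|_2$. By Lemma 3.2,

$$W(C_1b)\le C\sum_c\|A^*[\chi]_c\|_2^2\le C\|A\|_{HS}^2 .$$

Finally, an admissible $T$ is bounded from $\mathcal H$ to $L_2$ by the closed graph theorem. Then $H(b)$ vanishes for large $b$, and so does $W(b)$. ∎

**Proof of Theorem 1.** Put $b=b_n/2$, so that $W(b)>nb^2$. In Lemma 3.3 keep finitely many cells, and decrease their $\omega_c$ so that $\sum\omega_c^2=nb^2$. Let the $\vartheta_c$ be independent and uniform on $[-1,1]$. For small $\tau>0$ put

$$f_\vartheta=\tau n^{-1/2}\sum_c\vartheta_c\omega_c\varphi_c .$$

Each summand has $\mathcal H$-norm at most $C\tau$, and $E\|f_\vartheta\|_{\mathcal H}^2\le C\tau^2$. So the event $\mathcal E=\{\|f_\vartheta\|_{\mathcal H}\le1/2\}$ has probability at least $1-C\tau^2$. Draw the sample from $f_\vartheta$ on $\mathcal E$, and from $f=0$ otherwise. For an estimator $\hat T_n$, let

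$$\mathcal G_c=\{|\langle\hat T_n-T(f_\vartheta),[\chi]_c\rangle|\le\tau^2n^{-1/2}\omega_c\}.$$

Let $f_\vartheta^{(c)}$ be $f_\vartheta$ with $\vartheta_c$ replaced by 0. On $\mathcal E$ both functions lie in $\mathcal F$, and their $L_2$ distance is at most $C\tau n^{-1/2}$. By (i), (ii) and Pinsker's inequality, the two laws of the sample differ by at most $C\tau$ in total variation.

The law under $f_\vartheta^{(c)}$ does not involve $\vartheta_c$. Given the sample and the other coordinates of $\vartheta$, the event $\mathcal G_c$ confines $\vartheta_c$ to an interval of length $2\tau$. It follows that $P(\mathcal E\cap\mathcal G_c)\le C\tau$.

By Markov's inequality, with probability at least $1-C\tau$ the event $\mathcal E$ occurs and $\sum\omega_c^21_{\mathcal G_c}\le nb^2/2$. In that case Lemma 3.2 gives

$$C\|\hat T_n-T(f_\vartheta)\|_2^2\ge\tau^4n^{-1}\sum_c\omega_c^2(1-1_{\mathcal G_c})\ge\tau^4b^2/2 .$$

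Hence

$$\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_2\ge\tau^2b_n/C\big)\ge1-C\tau$$

for every $n$ and every estimator. Let $\tau\to0$. ∎

**Proof of Theorem 2.** The stability argument for least squares follows Cohen, Davenport and Leviatan (2013). Averaging over cubes of side $t\le1$ and using (iv) gives

$$\|g\|_\infty\le C(t^{-d/2}\|g\|_2+t^\beta\|g\|_{\mathcal H}),\qquad g\in\mathcal H .$$

Take $t=n^{-1/(2\beta+d)}$. On $\mathcal T_n$ we get $\|g\|_\infty^2\le\Lambda_n\|g\|_2^2$, with $\Lambda_n=Cn^{d/(2\beta+d)}$. Thus the basis of $\mathcal T_n$ satisfies $\sum\phi_l^2\le\Lambda_n$, and $\dim\mathcal T_n\le\Lambda_n$.

Let $\Gamma$ be the empirical Gram matrix of this basis, and let $c_0>0$ be a lower bound for the design density. Let $\Omega_n$ be the event that the least eigenvalue of $\Gamma$ is at least $c_0/2$. The matrix Chernoff inequality (Tropp, 2012) gives

$$P(\Omega_n)\ge1-\Lambda_n\exp\{-c_0n/(8\Lambda_n)\}\to1 .$$

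For $f\in\mathcal F$, its projection $f_n$ on $\mathcal T_n$ satisfies $\|f-f_n\|_2^2\le1/n$. On $\Omega_n$ write $\tilde f_n=f_n+e_1+e_2$, where $e_1$ and $e_2$ are the least squares fits to $f-f_n$ and to the errors. Then

$$\|e_1\|_2^2\le Cn^{-1}\sum_{i=1}^n(f-f_n)^2(X_i),$$

and the right side has mean at most $C/n$. Given the design, $e_2$ has mean zero. By (iii), its coefficients have covariance matrix at most $Cn^{-1}\Gamma^{-1}$. Therefore

$$E\,1_{\Omega_n}\|A_n(\tilde f_n-f)\|_2^2\le C\|A_n\|_{HS}^2/n .$$

Together with (2.3), this gives

$$\sup_{f\in\mathcal F}E_f\,1_{\Omega_n}\|A_n\tilde f_n-T(f)\|_2^2\le Cb_n^2,\tag{3.7}$$

and the theorem follows. ∎

**Proof of Theorem 3.** If $W(b)=\infty$, then $b\le b_n\le b_1<\infty$. So assume that $W$ is finite everywhere.

Let $\psi_z(\zeta)_k=z_k+\rho_k(z)\zeta_k$, and take $L$ from Lemma 3.1 with $\eta=1/2$. Let $\tilde v(z,b)$ be the infimum of those $\lambda>0$ for which $S(\psi_z,\lambda,b)$ contains a vector with $u(0)=1$ and with degrees and coefficients bounded by $L$. By Lemma 3.1, $\tilde v\le v$.

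For polynomials of bounded degree, membership in $I$ is a linear condition on the coefficients. So $\tilde v$ is semialgebraic in $(z,b)$, by the Tarski–Seidenberg theorem.

There is a $\delta>0$, depending only on $L$ and $d$, such that every vector of the above kind has $|1-u|\le1/2$ and bounded entries on $\{\max|\zeta_k|\le\delta\}$. Using (3.1) with $e=1-u$, we get $v_\delta(z,Cb)\le C\tilde v(z,b)$. Put $\tilde W(b)=\int\tilde v(z,b)^2\mu(dz)$. Proposition 1 and (3.5) now give

$$C^{-1}W(Cb)\le\tilde W(b)\le W(b).\tag{3.8}$$

The number $\tilde W(b)$ is the finite volume under the graph of a semialgebraic function. By the theorem of Comte, Lion and Rolin, for small $b$ it is a polynomial in $\log(1/b)$ whose coefficients are convergent Puiseux series. Since $T$ is nontrivial, (3.8) shows that $\tilde W$ stays away from zero as $b\to0$. Its leading term is therefore a positive multiple of $b^{-\kappa}\log^\nu(1/b)$, with rational $\kappa\ge0$ and integer $\nu\ge0$.

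By (3.8), $W$ has the same order. Substitution in (2.2) gives the order of $b_n$. ∎

**Proof of Theorem 4.** Put $b_n(T)=0$ for trivial $T$. A linear combination of operators can be estimated by the same combination of estimators. So, by Theorems 1 and 2, the admissible $T'$ with $b_n(T')=O(b_n(T))$ form a vector space.

By Theorem 3, any two rates are comparable. These spaces are therefore nested, and among the admissible polynomials of degree at most $r$ they form a finite flag. Choose a basis adapted to this flag for each $r$, and list the nontrivial members of all these bases as $T_1,T_2,\dots$. Up to a trivial operator, every admissible $T$ is then a finite linear combination of operators $T_l$ with $b_n(T_l)=O(b_n(T))$. It suffices to treat the $T_l$.

By (3.7), there are estimators $\hat T_{l,n}$ and constants $C_l$ such that

$$E_f1_{\Omega_n}\|\hat T_{l,n}-T_l(f)\|_2\le C_lb_n(T_l),\qquad f\in\mathcal F .$$

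Define

$$\Phi_n(g)=\sum_{l\le n}\frac{\|T_l(g)-\hat T_{l,n}\|_2}{2^lC_lb_n(T_l)} .$$

This function is continuous on $\mathcal H$. Fix a sequence dense in $\mathcal F$ for the norm of $\mathcal H$, and let $\hat f_n$ be its first member with $\Phi_n(\hat f_n)\le\inf_{\mathcal F}\Phi_n+1$. For $n\ge l$, the triangle inequality gives

$$\|T_l(\hat f_n)-T_l(f)\|_2\le2^lC_lb_n(T_l)\{2\Phi_n(f)+1\}.$$

Since $E_f1_{\Omega_n}\Phi_n(f)\le1$ and $P(\Omega_n)\to1$, the estimator $T_l(\hat f_n)$ achieves $b_n(T_l)$. ∎

## APPENDIX

**Proof of Lemma 3.1.** Suppose that the assertion fails with $L=N$ for a module $S_N$ and a vector $y_N\in S_N$. We may assume that $S_N$ is convergent. Let $\mathcal P_k$ denote the polynomials of degree at most $k$.

After homogenization, $\bigoplus_rS_{\infty,r}$ is a graded submodule of a free module of finite rank over a polynomial ring. It is therefore finitely generated. Hence, for all large $r$,

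$$S_{\infty,r+k}=\mathcal P_k\,S_{\infty,r}\qquad\text{for all }k\ge0 .$$

Fix such an $r$, large enough also that $S_{N,r}$ generates $S_N$ for all $N$. Choose polynomial matrices $G_N\to G$ whose columns are bases of $S_{N,r}$ and $S_{\infty,r}$.

On vectors with entries in $\mathcal P_k$, multiplication by $G$ has rank $\dim S_{\infty,r+k}$. Multiplication by $G_N$ has rank at most $\dim S_{N,r+k}$, which is eventually the same number. Rank is lower semicontinuous, so the ranks eventually agree and the kernels converge.

Let the columns of $\Sigma$ generate the polynomial relations among the columns of $G$. By the convergence of kernels, there are polynomial matrices $\Sigma_N\to\Sigma$, of bounded degree, with $G_N\Sigma_N=0$. The columns of $\Sigma$ also generate the relations among holomorphic germs at $0$, because the ring of convergent power series is flat over the polynomial ring.

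Apply Cartan's Theorem to the block diagonal matrix formed from $G$ and $\Sigma$, with $U\subset\{\max|\zeta_k|\le\eta\}$. Write $\|\cdot\|$ for the supremum norm on $U$. Every vector $g$ holomorphic near $U$ can be written as

$$g=g'+\Sigma e,\qquad\|g'\|\le C\|Gg\|,\quad\|e\|\le C\|g\| .$$

Indeed, we first solve $Gg'=Gg$ and then $\Sigma e=g-g'$.

The equation $G_Ng=y_N$ has a polynomial solution. If $g$ is any solution holomorphic near $U$, then so is $g-\Sigma_Ne$, and

$$\|g-\Sigma_Ne\|\le C\|y_N\|+C(\|G-G_N\|+\|\Sigma-\Sigma_N\|)\|g\|\le C+\tfrac12\|g\|$$

for large $N$. Repeating this step gives a solution $g_N$ with $\|g_N\|\le3C$.

The vector $G_N(\zeta)g_N(0)$ lies in $S_N$ and agrees with $y_N$ at $0$. Its degree is at most $r$, and its coefficients are bounded independently of $N$. This is a contradiction. ∎

In the remaining computations we allow the quotients in (2.1), including the multipliers of the $R_l$, to be holomorphic near $\Delta=\Delta(z,1/2)$. Such functions are uniform limits of polynomials on $\Delta$, so $v$ is unchanged.

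**Proof of the Corollary.** Given $z$, let $B=\{k:|z_k|\ge2\}$, and write $|z|_B^\alpha=\prod_{k\in B}|z_k|^{\alpha_k}$. On $\Delta$ we have $|w_k|\sim|z_k|$ for $k\in B$, and $|w_k|\le4$ otherwise. Hence $v\le C|z|_B^m$. If $|z|_B^{\alpha-m}\ge C/b$ for some $\alpha\in\mathcal A_B$, the quotient $w^{m-\alpha}$ shows that $v=0$.

For a bound in the other direction, let $|z_k|\le1/4$ for all $k\notin B$. In the expression in (2.1), set $w_k=z_k$ for $k\in B$, and extract the coefficient of $\prod_{k\notin B}w_k^{m_k}$. The terms with $\alpha\notin\mathcal A_B$ contribute nothing. Cauchy's inequalities give

$$|z|_B^m\le Cv+Cb\sum_{\alpha\in\mathcal A_B}|z|_B^\alpha .$$

Thus $v\ge|z|_B^m/C$ if $|z|_B^{\alpha-m}\le1/(Cb)$ for all $\alpha\in\mathcal A_B$.

In one coordinate, the annulus $2^j\le|z_k|<2^{j+1}$ has $\mu$-measure of order $2^j$. Summing over products of annuli shows that $W(b)$ lies between constant multiples of

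$$\sum_B\int_{M\Pi_B}\exp\Big\{\sum_{k\in B}(2m_k+1)t_k\Big\}dt,\qquad M=\log(1/b)\pm C .$$

Each $\Pi_B$ has nonempty interior, so its integral is infinite if it is unbounded. Otherwise, let the linear form in the exponent have maximum $\kappa_B$ on $\Pi_B$, attained on a face of dimension $\nu_B$. The part of $\Pi_B$ where the form exceeds $\kappa_B-y$ has volume of order $y^{|B|-\nu_B}$ as $y\to0$. So the integral has order $e^{\kappa_BM}M^{\nu_B}$, which proves the assertion. ∎

**Computations for Remarks 2 and 3.** In both examples the zero set of $I$ is the complex diagonal. If $\Delta$ misses it, convex separation gives a linear form that vanishes on the diagonal and nowhere on $\Delta$. Its square lies in $I$, so $v=0$.

If $\Delta$ meets the diagonal, then $\rho_k\sim\rho_1$ and $|z_k-z_1|\le C\rho_1$ for all $k$. For fixed $z_1$, the other coordinates then range over a set of bounded $\mu$-measure.

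In Remark 3 we have $v\le1$, and the quotient $1/w_1$ gives $v=0$ for $|z_1|\ge C/b$. Hence $W(b)\le C/b$ for small $b$.

In Remark 2 we have $v\le C\rho_1$, and the quotient $T/w_1^p$ gives $v=0$ for $|z_1|\ge Cb^{-1/(p-1)}$. Hence $W(b)\le Cb^{-2/(p-1)}$ for small $b$.

For the reverse bound, let $M\ge1$ and consider

$$M\le\mathrm{Re}\,z_1\le2M,\qquad|\mathrm{Im}\,z_1|\le M,\qquad|z_2-z_1|\le M/8 .$$

This set has $\mu$-measure of order 1. The derivative $\partial/\partial w_1$ at $(z_1,z_1)$ annihilates $I$ and sends $T$ to 1. Cauchy's inequality on a disc of radius $M/2$ gives $M/2\le v+CbM^p$. Taking $M$ to be a small multiple of $b^{-1/(p-1)}$, we get $v\ge M/4$ on this set. Thus $W(b)\sim b^{-2/(p-1)}$. ∎
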